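# The Critical Discount Factor of Bayesian Composite Risk Control with Unbounded Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian composite risk (BCR) control model of Ma, Chen and Xu [12] admits costs of polynomial growth over a finite horizon, but its infinite-horizon theory requires bounded costs. We determine how far this requirement can be relaxed. Suppose that the inner and outer risk measures are law invariant and coherent, with finite $L^p$ norms $N_{\rm in}$ and $N_{\rm out}$, and that the cost envelope has a finite $p$-th moment under the prior predictive distribution. Let $\eta$ be the limiting probability that an observation is negligible relative to the scale of its own distribution. We prove that the model is well defined for every discount factor below
$$\gamma^*=\min\Big\{1,\ \big(N_{\rm in}N_{\rm out}\,\eta^{1/p}\big)^{-1}\Big\}.$$
For every such pair of risk measures and every bound on $\eta$, we construct a model with i.i.d. noise whose value is infinite above this threshold. For nonnegative costs, the same threshold holds when the outer measure is value-at-risk. We also show that a lognormal model with a linear cost can have infinite value at every posterior, although all its finite-horizon values are finite.

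## 1 Introduction

Stochastic optimal control (SOC) and Markov decision process (MDP) models often have unbounded costs and an unknown noise distribution. Inventory control with an unknown demand rate is a standard example. Ma, Chen and Xu [12] treat the unknown distribution by nesting the composite risk measures of [13]. At each episode, an inner risk measure evaluates the noise given the parameter, an outer one evaluates the parameter under the posterior, and the posterior is updated. The Bayesian risk MDP of [11] is the case in which the inner measure is the expectation.

For a finite horizon, [12, Proposition 2] allows costs that grow polynomially in the noise. For an infinite horizon, [12] assumes bounded costs, although its infinite-horizon experiment is an inventory problem with unbounded costs. The related analyses in [17, 19] use bounded costs or finite state and action spaces.

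Unbounded costs have been studied for general nested risk measures [14] through weighted norms [1, 18]. These results assume a weight function that satisfies a one-step drift inequality. In the BCR model the state contains the posterior, and they do not say which priors and noise families admit such a function. Exact spectral conditions are known for the existence of certain recursive utilities along a given Markov process [3]. It is also known that learning can make expected utility infinite when the predictive distribution lacks moments [7, 20], and that belief revisions act as persistent shocks under recursive preferences [4].

We ask when the infinite-horizon BCR objective exists if the relevant predictive moment is finite. Our results are the following.

- **Well-definedness.** We prove that every discount factor below $\gamma^*$ is admissible, whatever the prior (Theorem 1). For average value-at-risk (AVaR) with outer level $\alpha$ and inner level $\beta$, the threshold is $\min\{1,(\alpha\beta/\eta)^{1/p}\}$. Log-concave and Poisson noise have $\eta=0$, so every discount factor below one is admissible for them.

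- **Lower bounds.** The threshold is attained for every pair of risk measures in our class (Theorem 2), and also for an outer value-at-risk (VaR) (Proposition 2). The construction uses Shamir's secret sharing scheme [15], so that i.i.d. observations disclose one new independent component of the parameter per episode. Elder [5] used code-based priors to keep a posterior uncertain in adaptive data analysis.

- **Standard families.** For AVaR–AVaR and linear costs, we bound the growth of the value as the discount factor tends to one. The orders are sharp for normal and Poisson noise (Theorem 3). We then exhibit a lognormal model with infinite value (Theorem 4).

Section 2 sets up the model. Section 3 establishes the threshold, Sections 4 and 5 treat the standard families, and Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Risk measures

Fix $p\in[1,\infty)$ and let $1/p+1/q=1$. A *risk spectrum* is a nondecreasing probability density $\sigma$ on $[0,1]$. We consider risk measures of the form
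$$\rho(X)=\sup_{\sigma\in\mathfrak A}\int_0^1F_X^{\leftarrow}(u)\sigma(u)\,du,\qquad N(\rho):=\sup_{\sigma\in\mathfrak A}\|\sigma\|_q<\infty, \tag{2.1}$$
where $F_X^\leftarrow$ is the left quantile function and $\mathfrak A$ is a set of risk spectra. These are exactly the real-valued law invariant coherent risk measures on a nonatomic $L^p$ space [9, 16].

As in [12], $\mathrm{VaR}^\alpha(X)=F_X^\leftarrow(1-\alpha)$, and $\mathrm{AVaR}^\alpha$ has spectrum $\alpha^{-1}\mathbf 1_{[1-\alpha,1]}$. Thus $N(\mathrm{AVaR}^\alpha)=\alpha^{-1/p}$. A subscript on $\rho$ indicates the underlying probability measure. We use three elementary facts.

**(R1)** $|\rho(X)|\le\rho(|X|)\le N(\rho)\|X\|_p$, by Hölder's inequality.

**(R2)** If $U$ is uniform on $[0,1]$ and is defined jointly with $X$, then $\rho(X)\ge\mathbb E[\sigma(U)X]$ for every $\sigma\in\mathfrak A$. This is the Hardy–Littlewood inequality. Taking $U$ independent of $X$ gives $\rho(X)\ge\mathbb EX$.

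**(R3)** If two probability measures satisfy $\mu\ge a\mu'$, then $\rho_\mu(X)\ge a\rho_{\mu'}(X)$ for $X\ge0$. Indeed, the integral in (2.1) equals $\int_0^\infty\Psi(\mu(X>x))\,dx$, where $\Psi(u)=\int_{1-u}^1\sigma$ is nondecreasing and concave with $\Psi(0)=0$.

The last formula also gives measurability in any parameter of the underlying measure, since $\mathfrak A$ can be replaced by a countable $L^1$-dense subset.

### 2.2 The BCR-SOC/MDP model

Let $\{P_\theta\}$ be a dominated family of distributions on a Euclidean space, and let $\mu_1$ be a prior. Under $\mathbb P$, the parameter $\theta$ has law $\mu_1$, and $\xi_1,\xi_2,\dots$ are i.i.d. with law $P_\theta$ given $\theta$. Write $\boldsymbol\xi^t=(\xi_1,\dots,\xi_t)$, and let $\mu_t$ be the posterior given $\boldsymbol\xi^{t-1}$. For a function $Z$ of $\boldsymbol\xi^t$, define
$$\varrho_t(Z)=\rho^{\rm out}_{\mu_t}\Big(\theta\mapsto\rho^{\rm in}_{P_\theta}\big(Z(\boldsymbol\xi^{t-1},\cdot)\big)\Big),\qquad \mathcal R(Z)=\varrho_1\circ\cdots\circ\varrho_t(Z).$$
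The functional $\mathcal R$ is monotone, subadditive, positively homogeneous and translation invariant. It dominates $\mathbb E$ and is unaffected by $\mathbb P$-null sets.

The state follows $s_{t+1}=g(s_t,a_t,\xi_t)$, and a policy $\pi$ chooses $a_t$ as a measurable function of the past. For $\gamma\in(0,1)$, the nested objective of [12] over $T$ episodes equals
$$\mathcal J_T(\pi)=\mathcal R\Big(\sum_{t=1}^T\gamma^{t-1}\mathcal C(s_t,a_t,\xi_t)\Big).$$

Fix $\upsilon>0$ and put
$$w(\xi)=1+|\xi|^\upsilon,\qquad w_t=w(\xi_t),\qquad m(\theta)=(\mathbb E_{P_\theta}w^p)^{1/p},\qquad W=(\mathbb Ew_1^p)^{1/p}.$$

**Assumption 1.** (a) Both risk measures have the form (2.1), with norms $N_{\rm in}$ and $N_{\rm out}$. (b) $m(\theta)<\infty$ for every $\theta$, and $W<\infty$. (c) $|\mathcal C(s,a,\xi)|\le\kappa w(\xi)$ for a constant $\kappa$.

Condition (c) is the growth condition of [12]. That paper also assumes $\varrho_t(|\xi_t|^\upsilon)\le\kappa_t(1+|\xi_{t-1}|^\upsilon)$, and we do not. With deterministic $\kappa_t$, this inequality fails for $t\ge3$ in the three unbounded conjugate models of [12, Example 2]: its left side is unbounded in $\xi_1$ when $\xi_{t-1}$ is fixed.

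Write $N=N_{\rm in}N_{\rm out}$. Define the growth sequence and the *critical discount factor* of the model by
$$G_t=\mathcal R(w_t)\ge1,\qquad \gamma_c=\Big(\limsup_{t\to\infty}G_t^{1/t}\Big)^{-1}\le 1.$$

**Proposition 1.** Under Assumption 1, the following hold.

(i) $\mathcal R(|Z|)\le N^t\|Z\|_p$ for every function $Z$ of $\boldsymbol\xi^t$. In particular, every $\mathcal J_T(\pi)$ is finite.

(ii) If $\gamma<\gamma_c$, then $\mathcal J_T(\pi)$ converges to a finite limit, uniformly in $\pi$. Hence the optimal values converge too.

(iii) If $\gamma>\gamma_c$ and $\mathcal C=w$, then $\mathcal J_T(\pi)\to\infty$ for every $\pi$.

**Proof.** Part (i). Two applications of (R1) give $\varrho_t(|Z|)^p\le N^p\,\mathbb E[|Z|^p\mid\boldsymbol\xi^{t-1}]$. Take expectations and iterate.

Part (ii). For $T'>T$, monotonicity and subadditivity give $|\mathcal J_{T'}(\pi)-\mathcal J_T(\pi)|\le\kappa\sum_{t>T}\gamma^{t-1}G_t$.

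Part (iii). The sequence $\mathcal J_T$ is nondecreasing and dominates the unbounded sequence $\gamma^{T-1}G_T$. $\square$

**Remark 1.** The proof of (ii) also works if the absolute cost at episode $t$ is at most a polynomial in $t$ times $\sum_{s\le t}w_s$. This covers the inventory problem of [12, Section 7.2] with bounded orders.

## 3 The critical discount factor

If the parameter is known, or if both risk measures are expectations, then $G_t$ is constant. Growth therefore requires both learning and risk aversion. The following quantity controls how fast it can be.

**Definition 1.** The *concealment probability* of the family $\{P_\theta\}$ is
$$\eta=\lim_{\varepsilon\downarrow0}\eta(\varepsilon),\qquad \eta(\varepsilon)=\sup_\theta P_\theta\big(w\le\varepsilon\,m(\theta)\big).$$

It measures how often a very costly parameter produces an observation that looks harmless. It does not depend on the prior.

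**Example 1.**

(a) *Log-concave noise.* There is an absolute constant $C\ge1$ such that every log-concave random vector with $\mathbb E|\xi|>0$ satisfies, for all $x>0$,
$$P(|\xi|\le x\,\mathbb E|\xi|)\le Cx,\qquad P(|\xi|>x\,\mathbb E|\xi|)\le Ce^{-x/C}. \tag{3.1}$$
See [8, 10] for the first inequality and [2] for the second. The second gives $m\le1+C_{p,\upsilon}(\mathbb E|\xi|)^\upsilon$, and the first then gives $\eta=0$.

(b) *Poisson noise.* Here $m(\theta)\le C_{p,\upsilon}(1+\theta^\upsilon)$. For small $\varepsilon$, the event $w\le\varepsilon m(\theta)$ forces $\xi\le\theta/2$, which has probability at most $4/\theta$. The event is empty unless $m(\theta)\ge1/\varepsilon$. Hence $\eta=0$.

(c) *Intermittent demand.* Suppose that $\xi$ is zero with probability at most $\bar\eta$ and otherwise follows a law from (a) or (b). Then $\eta\le\bar\eta$.

### 3.1 Well-definedness below the threshold

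The next lemma bounds future risk by any statistic that is an upper confidence bound for $\phi(\theta):=\rho^{\rm in}_{P_\theta}(w)$.

**Lemma 1.** Under Assumption 1, every nonnegative function $A$ of $\boldsymbol\xi^t$ satisfies
$$G_{t+1}\le\mathcal R(A)+N^{t+1}W\sup_\theta P_\theta^{\otimes t}\big(A<\phi(\theta)\big)^{1/p}.$$

**Proof.** Since $\phi\le A+\phi\mathbf 1\{A<\phi\}$, translation invariance and (R1) give
$$\varrho_{t+1}(w_{t+1})\le A+N_{\rm out}\,\mathbb E\big[\phi(\theta)^p\mathbf 1\{A<\phi(\theta)\}\mid\boldsymbol\xi^t\big]^{1/p}.$$
Apply $\mathcal R$, and bound the second term by Proposition 1(i). Then condition on $\theta$ and use $\phi\le N_{\rm in}m$ and $\mathbb E\,m(\theta)^p=W^p$. $\square$

**Theorem 1.** Let Assumption 1 hold. For every $\lambda>N\eta^{1/p}$ there is $b<\infty$, independent of the prior, such that
$$G_t\le NW\,t^b\sum_{s=0}^{t-1}\lambda^s\qquad(t\ge1).$$
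Consequently,
$$\gamma_c\ge\min\{1,(N\eta^{1/p})^{-1}\},$$
with the convention $1/0=\infty$. If $N\eta^{1/p}<1$, then $G_t$ grows at most polynomially.

**Proof.** Let $\bar w_t=t^{-1}\sum_{s\le t}w_s$. For $\ell\ge1$ we have $\mathbb E_{P_\theta}e^{-\ell w/m(\theta)}\le\eta(\ell^{-1/2})+e^{-\sqrt\ell}$. Markov's inequality gives
$$P_\theta^{\otimes t}\big(\ell^2\bar w_t<m(\theta)\big)\le\Big(e^{1/\ell}\big(\eta(\ell^{-1/2})+e^{-\sqrt\ell}\big)\Big)^t.$$
The base tends to $\eta$ as $\ell\to\infty$. Fix $\ell$ for which it is at most $(\lambda/N)^p$, and put $b=N_{\rm in}\ell^2\ge1$.

Apply Lemma 1 with $A=b\bar w_t$. The sums $S_t=\sum_{s\le t}G_s$ then satisfy
$$S_{t+1}\le(1+b/t)S_t+NW\lambda^t.$$
Since $1+b/t\le(1+1/t)^b$, we obtain $S_{t+1}/(t+1)^b\le S_t/t^b+NW\lambda^t$. Sum these inequalities, starting from $S_1\le NW$. $\square$

By Example 1(b) and Remark 1, the AVaR–AVaR inventory problem of [12] with bounded orders is well defined for every $\gamma<1$ and every prior with finite mean.

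### 3.2 A matching lower bound

**Theorem 2.** Let the risk measures satisfy Assumption 1(a), and let $\upsilon>0$ and $\bar\eta\in[0,1]$. There exist a countable family of finitely supported distributions on $\mathbb R$ and a prior such that Assumption 1(b) holds, $\eta\le\bar\eta$, and
$$\gamma_c=\min\{1,(N\bar\eta^{1/p})^{-1}\}.$$

To attain this value, the outer risk measure must contribute its full norm at nearly every episode, even though the posterior keeps learning from i.i.d. data. We arrange this by letting the parameter contain $n$ secrets. Secret $t$ is independent of the first $t-1$ observations and, with high probability, is determined by the first $t$.

**Lemma 2.** Let $1<\lambda<N\bar\eta^{1/p}$. For all large $n$ there is a model with finitely many parameters and outcomes such that
$$W^p\le2^p+1,\qquad \eta(1/3)\le\bar\eta,\qquad G_{n+1}\ge\lambda^n.$$

**Proof.** *Step 1: densities.* Divide $[0,1]$ into $2^k$ equal cells, indexed by $I=\mathbb F_2^k$, and give $I$ the uniform measure. Choose one spectrum from each risk measure, and let $\zeta^{\rm out},\zeta^{\rm in}$ be their cell averages. The $L^q$ norms of these averages converge to those of the spectra as $k\to\infty$. For $q=\infty$ this uses monotonicity of the spectra. We can therefore choose the spectra, $k$ and $\eta_0\in(0,\bar\eta)$ so that
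$$\lambda_0:=N_0\eta_0^{1/p}>\lambda,\qquad N_0:=\|\zeta^{\rm out}\|_q\|\zeta^{\rm in}\|_q.$$
Applying (R2) with $U$ uniform within cell $c$ gives
$$\rho^{\rm out}(X)\ge\mathbb E[\zeta^{\rm out}(c)X]\quad\text{whenever $c$ is uniform on $I$}, \tag{3.2}$$
and likewise for $\rho^{\rm in}$.

Let $h^{\rm out}$ be the density on $I$ proportional to $(\zeta^{\rm out})^q$. For $q=\infty$, take the uniform density on the maximizers of $\zeta^{\rm out}$. Define $h^{\rm in}$ in the same way, and put
$$\zeta(c,u)=\zeta^{\rm out}(c)\zeta^{\rm in}(u),\qquad h(c,u)=h^{\rm out}(c)h^{\rm in}(u).$$
Then $\zeta=N_0h^{1-1/p}$ on $\{h>0\}$. Let $D$ be the average of $h\log h$ over $I^2$. Since $\zeta$ has average one, Jensen's inequality under the density $h$ gives $1\ge N_0e^{-D/p}$. Therefore
$$d:=D+\log\eta_0\ge p\log\lambda_0>0.$$
Fix $\varepsilon>0$ with $\lambda_0e^{-3\varepsilon}>\lambda$, and set
$$\delta=e^{-(d+2\varepsilon)n},\qquad M=\delta^{-1/p}.$$
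We take $n$ large enough that $M>2$.

*Step 2: the model.* Let $\mathbb F$ be a finite field of characteristic two with at least $\max\{2^k,2n^2\}$ elements. Fix a linear surjection $\mathbb F\to I$. Consider tuples $f=(f_1,\dots,f_n)$ of polynomials over $\mathbb F$ with $\deg f_t\le t-1$. The secret $c_t=c_t(f)\in I$ is the image of the coefficient of $z^{t-1}$ in $f_t$.

The *ordinary* outcomes are the elements of $\mathbb F\times\mathbb F^n\times I$, identified with distinct points of $[0,1]$. There is also one *large* outcome, at which $w=M$. Each $f$ defines two parameters.

- The *common* parameter emits $(z,f(z),u)$, with $z\in\mathbb F$ and $u\in I$ independent and uniform.
- The *rare* parameter emits the large outcome with probability $1-\eta_0$. Otherwise it emits $(z,f(z),u)$, where $z$ is uniform and $u$ independently has density $h^{\rm in}$.

The prior odds of rare to common are $\delta$. Given that the parameter is common, $f$ is uniform. Given that it is rare, $f$ has density $\prod_th^{\rm out}(c_t(f))$ with respect to the uniform law.

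Then $W^p\le2^p+\delta M^p=2^p+1$. Common parameters have $m\le2$, so the event $w\le m/3$ is empty for them. Rare parameters have $m\le M$, so this event has probability at most $\eta_0$. Hence $\eta(1/3)\le\bar\eta$.

*Step 3: the posterior.* Let $\mathbb P^0$ be the joint law of $f$ and the observations, given that the parameter is common. Call a history of length $t\le n$ *regular* if it has positive $\mathbb P^0$-probability and its evaluation points $z_1,\dots,z_t$ are distinct.

A regular history determines $f_1,\dots,f_t$ by interpolation. For $s>t$, it leaves $f_s$ uniform on a coset of
$$\Big\{v(z)\prod_{i\le t}(z-z_i):\ \deg v\le s-1-t\Big\}.$$
Thus $c_{t+1},\dots,c_n$ remain independent and uniform under $\mathbb P^0$, and their factors $h^{\rm out}(c_s)$ average to one. The posterior odds of rare to common are therefore $\delta L_t$, where
$$L_t=\prod_{s\le t}\eta_0\,h(c_s,u_s).$$

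Let $\mathcal E_t$ be the set of regular histories of length $t$ such that
$$|\log L_s-sd|\le\varepsilon n\quad\text{for all }s\le t.$$
On every $\mathcal E_t$ the odds are at most $e^{-\varepsilon n}$. On $\mathcal E_n$ they are at least $e^{-3\varepsilon n}$.

*Step 4: the nested risk.* On $\mathcal E_t$, put
$$Z_t=\mathbb E^0\Big[\mathbf 1_{\mathcal E_n}\prod_{s=t+1}^n\zeta(c_s,u_s)\ \Big|\ \boldsymbol\xi^t\Big],$$
and put $Z_t=0$ elsewhere. Because $c_t$ is a function of $\boldsymbol\xi^t$ on $\mathcal E_t$, the tower property gives
$$Z_{t-1}=\mathbb E^0[\zeta(c_t,u_t)Z_t\mid\boldsymbol\xi^{t-1}]\quad\text{on }\mathcal E_{t-1}. \tag{3.3}$$

On $\mathcal E_{t-1}$, the common parameters have posterior mass at least $1-e^{-\varepsilon n}$. Restrict the posterior to them by (R3). Then apply (3.2) to the outer measure with $c_t$ and to the inner measure with $u_t$. By (3.3),
$$\varrho_t(Z_t)\ge(1-e^{-\varepsilon n})Z_{t-1}.$$
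This is trivial outside $\mathcal E_{t-1}$. Iterating gives $\mathcal R(\mathbf 1_{\mathcal E_n})\ge(1-e^{-\varepsilon n})^nZ_0$.

Let $\widetilde{\mathbb P}$ have density $\prod_{t\le n}h(c_t,u_t)$ with respect to $\mathbb P^0$. Under $\widetilde{\mathbb P}$, the evaluation points collide with probability at most $1/4$, and $\log L_t$ is a random walk with bounded increments of mean $d$. Kolmogorov's inequality gives $\widetilde{\mathbb P}(\mathcal E_n)\ge1/2$ for large $n$. Using $\zeta=N_0h^{1-1/p}$, and $L_n^{1/p}\le M$ on $\mathcal E_n$, we get
$$Z_0=\lambda_0^n\,\widetilde{\mathbb E}\big[\mathbf 1_{\mathcal E_n}L_n^{-1/p}\big]\ge\frac{\lambda_0^n}{2M}. \tag{3.4}$$

Finally, $\varrho_{n+1}(w_{n+1})$ dominates the predictive mean of $w_{n+1}$. On $\mathcal E_n$, that mean is at least $\frac12e^{-3\varepsilon n}(1-\eta_0)M$. Hence, for large $n$,
$$G_{n+1}\ge\tfrac14(1-\eta_0)(1-e^{-\varepsilon n})^n(\lambda_0e^{-3\varepsilon})^n\ge\lambda^n.\qquad\square$$

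**Proof of Theorem 2.** If $N\bar\eta^{1/p}\le1$, a single point mass will do. Otherwise choose $1<\lambda_j\uparrow N\bar\eta^{1/p}$. For each $j\ge1$, take a model from Lemma 2 with $\lambda=\lambda_j$ and $n=n_j\ge j^2$, and call it block $j$. We can make the outcome sets of the blocks disjoint. Give block $j$ prior mass $2^{-j}$.

The combined model has $W^p\le2^p+1$ and $\eta\le\bar\eta$. Its first observation identifies the block. Applying (R3) at the first episode gives $G_{n_j+1}\ge2^{-j}\lambda_j^{n_j}$. Thus $\limsup_tG_t^{1/t}\ge N\bar\eta^{1/p}$, and Theorem 1 gives the reverse inequality. $\square$

**Remark 2.** The example can be made to follow the conventions of [12]: a real parameter, a prior density, and a likelihood continuous in $\theta$. Replace the $i$-th parameter by the interval $[2i,2i+1]$, keep $P_\theta$ constant there, and spread its prior mass uniformly. By law invariance, no $\varrho_t$ changes.

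### 3.3 The case of an outer VaR

The VaR–Expectation and VaR–AVaR models of [12] ignore the worst parameters at each episode. This does not improve the threshold.

**Proposition 2.** Let $\rho^{\rm out}=\mathrm{VaR}^\alpha$ with $\alpha\in(0,1)$, and let $\rho^{\rm in}$ satisfy (2.1). Put $N=\alpha^{-1/p}N_{\rm in}$ and $\gamma^*=\min\{1,(N\bar\eta^{1/p})^{-1}\}$. Consider models satisfying Assumption 1(b),(c) with $\eta\le\bar\eta$ and $\mathcal C\ge0$.

(i) If $\gamma<\gamma^*$, then $\mathcal J_T(\pi)$ has a finite limit for every such model and every $\pi$.

(ii) There is such a model, with $\mathcal C=w$, in which $\mathcal J_T\to\infty$ for every $\gamma>\gamma^*$.

**Proof.** Part (i). The sequence $\mathcal J_T(\pi)$ is nondecreasing, and $\mathrm{VaR}^\alpha\le\mathrm{AVaR}^\alpha$. Apply Theorem 1.

Part (ii). We may assume $\gamma^*<1$. We modify the construction, using the fact that $\mathrm{VaR}^\alpha(X)\ge x$ whenever $X\ge x$ on a set of mass greater than $\alpha$.

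In block $j$, take $\zeta^{\rm out}=h^{\rm out}=\mathbf 1_B/\alpha_0$, where $B\subset I$ and $\alpha_0=|B|/|I|$ is slightly larger than $\alpha$. Use $n+n'$ polynomials, where $n'=\lceil4\varepsilon n/d\rceil$, and a field with at least $2(n+n')^2$ elements. Keep $\delta$, $M$, and the definitions of $\mathcal E_t$ and $Z_t$ for $t\le n$. Then (3.3) and (3.4) still hold.

Add one parameter $\theta_*$ of prior mass $a\in(\alpha,1)$, and give block $j$ mass $(1-a)2^{-j}$. With probability $\tau_j=(1-a)2^{-j}e^{-\varepsilon n}$, the parameter $\theta_*$ emits a uniform ordinary outcome of block $j$. Here $\varepsilon$ and $n$ are those of block $j$. With the remaining probability, it emits a new point of $[0,1]$. The bounds on $W$ and $\eta$ are preserved.

A regular history is at least as likely under $\mathbb P^0$ as under uniform sampling of ordinary outcomes. Hence, after any nonempty regular history, the odds of $\theta_*$ to the common parameters are at most $2e^{-\varepsilon n}$. We consider three ranges of episodes, with $n$ large.

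*Episode 1.* The parameter $\theta_*$ has mass greater than $\alpha$, and $\xi_1$ is uniform on the ordinary outcomes under $\mathbb P^0$. Thus $\varrho_1(Z_1)\ge\tau_j\mathbb E^0Z_1\ge\tau_jZ_0/\max\zeta$.

*Episodes $2,\dots,n$.* On $\mathcal E_{t-1}$, the common parameters consistent with the history and having $c_t\in B$ have total mass greater than $\alpha$. On $\mathcal E_t$, the value of $Z_t$ depends only on $L_t$. All these parameters therefore give the same expectation to $\zeta^{\rm in}(u_t)Z_t$, and by (3.3) this expectation is $Z_{t-1}$. Hence $\varrho_t(Z_t)\ge Z_{t-1}$.

*Episodes $n+1,\dots,n+n'$.* Starting from $\mathcal E_n$, consider regular extensions in which $c_t\in B$ and $u_t$ maximizes $h^{\rm in}$. The consistent parameters of the block with $c_t\in B$, common or rare, have mass greater than $\alpha$. Each produces such an extension with probability at least $\eta_0/(2|I|)$. Each extension multiplies the odds of rare to common by $\eta_0\max h\ge e^d$. After $n'$ extensions these odds are at least $e^{\varepsilon n}$. The rare parameters then have mass greater than $\alpha$, and the next one-step risk of $w$ is at least $(1-\eta_0)M$.

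Combining these estimates with (3.4) gives
$$G_{n+n'+1}\ge\frac{\tau_j(1-\eta_0)}{2\max\zeta}\Big(\frac{\eta_0}{2|I|}\Big)^{n'}\lambda_0^n.$$
For sufficiently small $\varepsilon$, and then large $n\ge j^2$, this exceeds $2^{-j}\lambda_j^{n+n'}$. The proof of Proposition 1(iii) uses only monotonicity and homogeneity, so it applies here. $\square$

## 4 Growth of the value for standard noise families

Throughout this section, $p=\upsilon=1$, $\rho^{\rm out}=\mathrm{AVaR}^\alpha$ and $\rho^{\rm in}=\mathrm{AVaR}^\beta$, with $\alpha\in(0,1]$ and $\beta\in(0,1)$. Put $r=\log N=\log\frac1{\alpha\beta}$ and $H=1/(1-\gamma)$.

Let $V_\gamma$ be the infinite-horizon value for $\mathcal C=w$. Then $\kappa V_\gamma$ bounds the absolute value of every objective allowed by Assumption 1. With a known parameter, $V_\gamma$ is proportional to $H$.

**Theorem 3.** Fix a model satisfying Assumption 1(b), and let $\gamma\uparrow1$.

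(i) If $P_\theta=\mathcal N(\theta,1)$, then $V_\gamma=O(H\log H)$. For a normal prior, $V_\gamma=\Theta(H\log H)$.

(ii) If $P_\theta=\mathrm{Poisson}(\theta)$, then $V_\gamma=O(H\log^2H)$. For a Gamma prior, $V_\gamma=\Theta(H\log^2H)$.

(iii) If every $P_\theta$ is log-concave, then $V_\gamma=O(H^{1+b})$, where $b=r+2\log(1+r)+C_0$ and $C_0$ is an absolute constant. For exponential noise with a Gamma prior of shape greater than one on the rate, $V_\gamma=\Omega(H^{1+\log(1/\beta)})$.

For fixed $\alpha$, the two exponents in (iii) agree to leading order as $\beta\downarrow0$.

For the lower bounds we use the following law $\mathbb Q$. At each episode, draw a fresh parameter from the current posterior. Then draw the observation from its distribution conditioned on an event of probability $\beta$, allowing auxiliary randomization. By (R2),
$$\mathcal R(Z)\ge\mathbb E_{\mathbb Q}Z\qquad(Z\ge0). \tag{4.1}$$

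**Proof.** Let $\mathbb Q$ condition on the upper $\beta$-tail. Then
$$\sum_t\gamma^{t-1}\mathbb E_{\mathbb Q}w_t\le V_\gamma\le\sum_t\gamma^{t-1}G_t,$$
so it suffices to bound the terms. Write $\bar G_t=t^{-1}\sum_{s\le t}G_s$ and $\bar\xi_t=t^{-1}\sum_{s\le t}\xi_s$. In each conjugate model, the predictive mean $x_t$ after $t$ observations satisfies
$$x_{t+1}=x_t+\frac{\xi_{t+1}-x_t}{t+1+n_0} \tag{4.2}$$
for some $n_0>0$. Also, $\mathbb E_{\mathbb Q}w_{t+1}\ge\mathbb E_{\mathbb Q}x_t$.

Part (i). Put $K=\sqrt{2r}$. We have $\phi(\theta)\le1+|\theta|+1/\beta$. Moreover, $|\theta|\le|\bar\xi_t|+K$ outside an event of $P_\theta^{\otimes t}$-probability at most $e^{-rt}$. Lemma 1 with $A=\bar w_t+K+1/\beta$ gives $G_{t+1}\le\bar G_t+C_1$ for a constant $C_1$. Hence $\bar G_{t+1}\le\bar G_t+C_1/(t+1)$, and $G_t=O(\log t)$.

Under $\mathbb Q$, the conditional mean of $\xi_{t+1}-x_t$ is a positive constant. Thus (4.2) gives $\mathbb E_{\mathbb Q}x_t=\Theta(\log t)$.

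Part (ii). The Cauchy–Schwarz inequality gives $\phi(\theta)\le1+\theta+\sqrt{\theta/\beta}$. With the same $K$, the Poisson lower tail bound gives
$$P_\theta^{\otimes t}(\bar\xi_t<\theta-K\sqrt\theta)\le e^{-rt}.$$
Outside this event, $\sqrt\theta\le\bar\xi_t^{1/2}+K$, so $\phi(\theta)\le\bar w_t+C_2\sqrt{\bar w_t}$. Bounding the square root by a tangent line gives $\mathcal R(\sqrt{\bar w_t})\le\bar G_t^{1/2}$. Lemma 1 now yields $G_{t+1}\le\bar G_t+C_3\bar G_t^{1/2}$. Therefore $\bar G_{t+1}^{1/2}\le\bar G_t^{1/2}+C_3/(2t+2)$, and $G_t=O(\log^2t)$.

For the lower bound, note that $\mathrm{AVaR}^\beta_{P_\theta}(\xi)-\theta$ is positive and continuous on $(0,\infty)$. By the central limit theorem, it is at least a positive constant times $\sqrt\theta$ on $[1,\infty)$.

Suppose $t\ge1$ and $x_t\ge2$. The posterior variance is at most $x_t$, so Cantelli's inequality gives $\theta\ge x_t/2$ with posterior probability at least $1/3$. The predictive variance is at most $2x_t$. Hence, for some $c_1>0$,
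$$\mathbb E_{\mathbb Q}[\xi_{t+1}-x_t\mid\boldsymbol\xi^t]\ge c_1\sqrt{x_t},\qquad \mathbb E_{\mathbb Q}[(\xi_{t+1}-x_t)^2\mid\boldsymbol\xi^t]\le2x_t/\beta.$$

For $u\ge-1$ we have $\sqrt{1+u}-1\ge(u-u^2)/2$ and $|\sqrt{1+u}-1|\le|u|$. With $n=t+1+n_0$, the increment of $\sqrt{x_t}$ therefore has conditional mean at least $c_1/(2n)-1/(\beta n^2)$. Its conditional second moment is at most $2/(\beta n^2)$.

Stop the process when $x_t<2$. By Doob's inequality, there is a constant $C_4$, independent of $x_1$, such that with conditional probability at least $1/2$,
$$\sqrt{x_t}\ge\sqrt{x_1}+\tfrac{c_1}2\log t-C_4$$
up to and including the stopping time. The event $\sqrt{x_1}\ge C_4+2$ has positive probability. When both events occur, the process never stops. Thus $\mathbb E_{\mathbb Q}x_t=\Omega(\log^2t)$.

Part (iii). Integrating the two bounds in (3.1) gives, with $C_5$ absolute,
$$\mathbb E_{P_\theta}(m/w)^a\le\frac C{1-a}\quad(0<a<1),\qquad \phi\le C_5(1+r)m.$$
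For $K>1$, take $A=C_5(1+r)e^K\prod_{s\le t}w_s^{1/t}$. Markov's inequality with $a=1-1/K$ gives
$$P_\theta^{\otimes t}(A<\phi(\theta))\le(CKe^{1-K})^t.$$
This is at most $(2N)^{-t}$ if $K=r+\log(1+r)+C_6$, with $C_6$ a sufficiently large absolute constant.

The arithmetic–geometric mean inequality, applied to $w_s/G_s$, gives $\mathcal R(\prod_s w_s^{1/t})\le\prod_sG_s^{1/t}$. Put $e^b=C_5(1+r)e^K$. Since $G_s\ge W$, Lemma 1 implies
$$\log G_{t+1}\le\frac1t\sum_{s\le t}\log G_s+b+N2^{-t}.$$
The average on the right increases by at most $(b+N2^{-t})/(t+1)$ at each step. Hence $G_t=O(t^b)$.

For exponential noise, $\mathbb E_{\mathbb Q}[\xi_{t+1}\mid\boldsymbol\xi^t]=(1+\log(1/\beta))x_t$. By (4.2), $\mathbb E_{\mathbb Q}x_t=\Theta(t^{\log(1/\beta)})$. $\square$

## 5 A lognormal model with infinite value

Infinite values also occur in a smooth one-parameter model. Let $\log\xi\sim\mathcal N(0,\theta)$, with prior density $\nu e^{-\nu\theta}$ on $(0,\infty)$ and $\nu>1/2$. After $t$ observations with $S=\sum_{s\le t}(\log\xi_s)^2>0$, the posterior is
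$$\mu[t,S](d\theta)\propto\theta^{-t/2}\exp\Big(-\frac S{2\theta}-\nu\theta\Big)d\theta.$$
This is the generalized inverse Gaussian family, which is used in [6] to keep lognormal posterior moments finite.

Let $p=\upsilon=1$. Since $\mathbb E_{P_\theta}\xi=e^{\theta/2}$, Assumption 1(b) holds for the prior and for every such posterior. All finite-horizon values are therefore finite.

**Theorem 4.** Let $\rho^{\rm out}=\mathrm{AVaR}^\alpha$ with $\alpha\in(0,1]$, and let $\rho^{\rm in}=\mathrm{AVaR}^\beta$. Suppose that $c_\beta:=\mathrm{AVaR}^\beta(Y^2)>2$, where $Y$ is standard normal. Then, starting from the prior or from any posterior $\mu[t,S]$,
$$\gamma_c\le\exp\Big(-\frac{c_\beta-2}{8\nu}\Big)<1.$$

The condition $c_\beta>2$ holds for $\beta\le0.45$. For $\nu=1$ and $\beta=0.05$, we have $c_\beta\approx5.58$ and $\gamma_c<0.64$. The cost $1+\xi$ then has infinite BCR value at $\gamma=0.8$, however many observations have been collected. Its value under the true parameter is finite. Thus the convergence statement of [12, Theorem 2] does not extend to costs of linear growth.

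**Proof.** Suppose that $t_0-1\ge0$ observations have been made, and keep the original time index. Fix $0<k<(c_\beta-2)/(4\nu)$, and put $\Sigma=2\nu k^2+k$. Then $\Sigma<c_\beta k/2$.

Under $\mu[t,\Sigma t^2]$, the density of $y=\theta/t$ is proportional to
$$\exp\Big(-t\Big[\frac12\log y+\frac\Sigma{2y}+\nu y\Big]\Big).$$
The bracket has its unique minimum at $k$ and diverges at both ends of $(0,\infty)$. By Laplace's method, $\theta/t\to k$ in probability. Also, $\mu[t,S]$ increases with $S$ in the likelihood ratio order, so its quantiles increase with $S$.

Realize $\mathbb Q$ as follows. Let $\theta_{t+1}$ be the $U_t$-quantile of $\mu[t,S_t]$, and let $\log\xi_{t+1}=\sqrt{\theta_{t+1}}\,Y_t$. Here the $U_t$ are uniform, the $Y_t$ are standard normal variables conditioned on the upper $\beta$-tail of their absolute value, and all are independent. Thus $S_{t+1}=S_t+\theta_{t+1}Y_t^2$.

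Let $\theta'_{t+1}$ be the minimum of $kt$ and the $U_t$-quantile of $\mu[t,\Sigma t^2]$. The variables $\theta'_{t+1}Y_t^2$ are independent, with means $(c_\beta k+o(1))t$ and variances $O(t^2)$. Kolmogorov's strong law gives
$$t^{-2}\sum_{s=t_0}^{t-1}\theta'_{s+1}Y_s^2\longrightarrow c_\beta k/2>\Sigma\quad\text{almost surely}.$$
Hence there is a constant $B$ such that, with probability at least $1/2$,
$$B+\sum_{s=t_0}^{t-1}\theta'_{s+1}Y_s^2\ge\Sigma t^2\quad\text{for all }t\ge t_0.$$

The event $S_{t_0}\ge B$ is independent of this one and has positive probability. On their intersection, induction gives $S_t\ge\Sigma t^2$ and $\theta_{t+1}\ge\theta'_{t+1}$ for all $t\ge t_0$.

Whenever $S_t\ge\Sigma t^2$, Jensen's inequality shows that the predictive mean of $\xi_{t+1}$ is at least $\exp(\mathbb E\theta'_{t+1}/2)=e^{kt/2-o(t)}$. Applying (4.1) to $\varrho_{t+1}(w_{t+1})$ gives $\gamma_c\le e^{-k/2}$. Now let $k\uparrow(c_\beta-2)/(4\nu)$. $\square$

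## 6 Concluding remarks

For the infinite-horizon BCR objective to exist, bounded costs can be replaced by a predictive moment condition and the inequality $\gamma N_{\rm in}N_{\rm out}\eta^{1/p}<1$. No larger threshold can be guaranteed in terms of the risk measures, the moment order and the concealment probability.

Three questions are not settled here. First, we do not decide what happens at $\gamma=\gamma^*<1$. Second, the threshold is a worst case over models, and a particular model may have a larger critical discount factor. Its exact value for the lognormal model remains open. Third, Theorem 3 shows that conjugate priors attain the worst order of growth for normal and Poisson noise, but it does not show that they attain the worst constant.

## References

[1] N. Bäuerle and A. Glauner, Markov decision processes with recursive risk measures, *European J. Oper. Res.*, 296 (2022), 953–966.

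[2] C. Borell, Convex measures on locally convex spaces, *Ark. Mat.*, 12 (1974), 239–252.

[3] J. Borovička and J. Stachurski, Necessary and sufficient conditions for existence and uniqueness of recursive utilities, *J. Finance*, 75 (2020), 1457–1493.

[4] P. Collin-Dufresne, M. Johannes and L. A. Lochstoer, Parameter learning in general equilibrium: the asset pricing implications, *Amer. Econ. Rev.*, 106 (2016), 664–698.

[5] S. Elder, Challenges in Bayesian adaptive data analysis, arXiv:1604.02492.

[6] E. Fabrizi and C. Trivisano, Bayesian estimation of log-normal means with finite quadratic expected loss, *Bayesian Anal.*, 7 (2012), 975–996.

[7] J. Geweke, A note on some limitations of CRRA utility, *Econom. Lett.*, 71 (2001), 341–345.

[8] O. Guédon, Kahane–Khinchine type inequalities for negative exponent, *Mathematika*, 46 (1999), 165–173.

[9] S. Kusuoka, On law invariant coherent risk measures, *Adv. Math. Econ.*, 3 (2001), 83–95.

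[10] R. Latała, On the equivalence between geometric and arithmetic means for log-concave measures, in *Convex Geometric Analysis*, MSRI Publ. 34, 1999, 123–127.

[11] Y. Lin, Y. Ren and E. Zhou, Bayesian risk Markov decision processes, *Advances in Neural Information Processing Systems*, 35 (2022).

[12] W. Ma, Z. Chen and H. Xu, A Bayesian composite risk approach for stochastic optimal control and Markov decision processes, arXiv:2412.16488.

[13] P. Qian, Z. Wang and Z. Wen, A composite risk measure framework for decision making under uncertainty, arXiv:1501.01126.

[14] A. Ruszczyński, Risk-averse dynamic programming for Markov decision processes, *Math. Program.*, 125 (2010), 235–261.

[15] A. Shamir, How to share a secret, *Comm. ACM*, 22 (1979), 612–613.

[16] A. Shapiro, On Kusuoka representation of law invariant risk measures, *Math. Oper. Res.*, 38 (2013), 142–152.

[17] A. Shapiro, E. Zhou, Y. Lin and Y. Wang, Episodic Bayesian optimal control with unknown randomness distributions, arXiv:2308.08478.

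[18] Y. Shen, W. Stannat and K. Obermayer, Risk-sensitive Markov control processes, *SIAM J. Control Optim.*, 51 (2013), 3652–3672.

[19] Y. Wang and E. Zhou, Online Bayesian risk-averse reinforcement learning, arXiv:2509.14077.

[20] M. L. Weitzman, Subjective expectations and asset-return puzzles, *Amer. Econ. Rev.*, 97 (2007), 1102–1130.
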